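# Where Can Improving Imitation Lead? One, Two and Three Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in infinite populations are randomly matched to play a game. They observe a few others in their own role and revise their actions by a memoryless rule that is improving in the sense of Schlag [1994]. Agents in the same role use the same rule, which may change from round to round.

With one observation, equilibrium can be out of reach. There is an open set of 4×4 games, each with an open set of initial states, from which no sequence of improving rules comes near a Nash equilibrium, even if the rules are chosen with full knowledge of the game. The same holds for every process that moves agents to better replies in small steps.

With three observations and at least three actions per player, one sequence of strictly improving rules, fixed before the payoffs are known, leads to Nash equilibrium in almost every game of a given size from almost every initial state. Any other state that depends measurably on the payoff differences can be made the limit instead. Two observations suffice if the sequence may depend on the game and the initial state.

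JEL classification numbers: C72, C73, D83.

Keywords: imitation, improving rules, better replies, Nash equilibrium, controllability.

## 0. Introduction

A common defense of Nash equilibrium is that people who keep adjusting toward higher payoffs will eventually arrive there. Schlag [1994] made precise what such adjustment means for an agent who does not know the game. A rule is *improving* if, in every game and state, a population using it does not lower its expected payoff against the current play of its opponents. He characterized these rules for agents who observe one other agent. He selected proportional imitation among them and derived the replicator dynamics as its short run effect. He left the long run aside.

The replicator dynamics can fail to converge, but this is a fact about one rule. It does not say whether the failure is due to the choice of rule, to its being the same in all rounds, or to the improving criterion itself. We therefore admit all improving rules, let them vary over time, and ask where they can take the population. The answer turns on the number of observations.

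Q: "Can improving imitation reach equilibrium?"

A: "With one observation, not always, however well the rules are chosen."

Q: "And with three?"

A: "If every player has at least three actions, then almost always, and without knowing the game. But it can be made to reach any other outcome as well."

We now describe the results in more detail. Populations are infinite, and in each round all agents in a given role use the same rule.

**(One observation)** Schlag's characterization implies that the net flow between any two actions goes from the worse to the better one. We construct an open set of 4×4 games with a trap for all such motions, as long as the steps are small. The steps of his rules are small enough automatically. The trap has nonempty interior and contains no equilibrium. Nothing is assumed about how the flows are chosen, so even a planner who knows the game and the history cannot get out.

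**(Two observations)** With a second observation, a rule can lower the share of a middling action and raise the shares of a better and a worse one, leaving the average payoff unchanged. It can also do the reverse. The proportions depend on what the opponents play, so a round trip made while the opponents move need not end where it began. If each player has at least three actions, then in almost every game such moves lead from almost every state to any desired limit.

**(Three observations)** A third observation, of an action only, removes the need to know the game. Fix the numbers of players and actions, with at least three actions each. Assign a target state to each game, as a measurable function of its payoff differences. Then a single sequence of strictly improving rules converges to the target for almost every game and initial state. The target may be any such selection from the Nash equilibria. No agent remembers anything or observes the actions or payoffs of another role. This is an existence result, and we give no bound on the speed of convergence.

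Section 1 sets up the model and section 2 introduces the rules used for the positive results. Section 3 presents the game behind the negative result. Sections 4, 5 and 6 treat one, two and three observations. Section 7 discusses the assumptions and earlier work.

## 1. The Matching and Sampling Model

There are n ≥ 2 types of agents. Type k has a finite set of actions S_k, and these sets are disjoint. A *game* specifies a payoff in [0,1] for each type and each profile of actions.

A *state* x lists the share x_i of each action among the agents of its type. The set X of states is a product of simplices, with tangent space E and unit vectors e_i. The distance between two states is the largest difference in a share. The expected payoff of action i is π_i = π_i(x). It does not depend on the shares of i's own type. "Almost every" refers to Lebesgue measure.

In each round agents are randomly matched, one of each type. Each agent then observes the actions and payoffs of an ordered random sample of d other agents of her type. A *rule with d observations* determines her next action, possibly at random, from this sample and her own action and payoff.

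Suppose there are N agents of each type and all those of type k use a given rule. Let x′_i be the expected share of action i in the next round. The *expected improvement* is

Σ_{i∈S_k} (x′_i − x_i) π_i(x).

The rule is *improving* if this is nonnegative for every N > d, every game and every state. It is *strictly improving* if, in addition, this is positive whenever two actions in use have different expected payoffs. An example of a strictly improving rule is *proportional imitation*: with own payoff P and observed payoff R, copy the observed action with probability max{R−P, 0}.

For d = 1, Schlag also allows any *symmetric* sampling procedure, in which each agent is as likely to observe another as to be observed by her. We use the following result (Schlag [1994], theorem 2). Suppose there are two types with at least two actions each. Then a rule with one observation is improving if and only if it switches only to the observed action and, for i ≠ j,

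F(i,P,j,R) − F(j,R,i,P) = σ_ij (R−P)

for some constants σ_ij = σ_ji ∈ [0,1]. Here F(i,P,j,R) is the probability of switching from action i with payoff P to an observed action j with payoff R.

We study the dynamics of infinite populations, where next round's shares equal their expectations. With one observation and symmetric sampling, the share m_ij of agents who play i and observe j satisfies m_ij = m_ji ≤ min{x_i, x_j}. The net flow from i to j is therefore

σ_ij m_ij (π_j − π_i).  (1)

Under random sampling m_ij = x_i x_j. Proportional imitation then takes x to x + f(x), where f is the replicator vector field:

f_i = x_i (π_i − Σ_{j∈S_k} x_j π_j) for i ∈ S_k.

A move from x to x′ is a *better reply step* if x′ − x is a nonnegative combination of vectors e_j − e_i, where i and j belong to the same type and π_j(x) ≥ π_i(x). Its *size* is the distance between x and x′. By (1), improving rules with one observation make better reply steps.

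## 2. Rotation Rules

Fix three distinct actions i, j, l of one type and a rate θ ∈ (0,1]. The *rotation rule* has two observations. The agent checks whether her own action, the first observed action and the second observed action form one of the triples (i,j,l), (j,l,i), (l,i,j). If so, she copies the first observed agent with probability θ times the payoff of the second. In all other cases she keeps her action.

The *gated rotation rule* has three observations and one more parameter, an action m of the same type. The agent applies the rotation rule if the third observed agent plays m, and otherwise keeps her action.

Define the *rotation field*

V_ijl = x_i x_j x_l [ (π_j − π_l) e_i + (π_l − π_i) e_j + (π_i − π_j) e_l ].  (2)

Note that V_jil = −V_ijl.

**LEMMA 1:**
Both rules have expected improvement zero. In an infinite population the rotation rule takes x to x + θV_ijl, and the gated rule takes x to x + θ x_m V_ijl. Each becomes strictly improving when mixed with proportional imitation with any positive probability.

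**PROOF:**
In a finite population the three triples are equally likely, also jointly with the event that the third observed agent plays m. So the expected flows from i to j, from j to l and from l to i equal cπ_l, cπ_i and cπ_j, with a common factor c. The expected change of the state is c times the bracket in (2), which is orthogonal to π. In an infinite population c equals θx_i x_j x_l for the rotation rule and θx_m x_i x_j x_l for the gated rule. The last claim holds because expected improvement is linear in the rule. □

## 3. An Example

In this section and the next there are two types. Payoffs are written on the scale [−10,1], which an affine change of units turns into [0,1]. Actions are numbered modulo 8, the even ones belonging to the first type. Let u(a,b) be the payoff of action a against action b.

| | 1 | 3 | 5 | 7 |
|---|---|---|---|---|
| **0** | 0, 0 | −6, −6 | −6, −9 | 0, 0 |
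| **2** | 0, 0 | 0, 0 | −3, −4 | −4, −2 |
| **4** | −6, −9 | 0, 0 | 0, 0 | −6, −6 |
| **6** | −3, −4 | −4, −2 | 0, 0 | 0, 0 |

*Table I: The best replies to action b are b−1 and b+1.*

We will perturb this game so that b+1 is slightly better than b−1. The two types then chase each other around the eight actions. A planner might try to end the chase by leaving some agents behind at each turn. Two properties of the game prevent this.

To state them we use three vectors, each indexed by the opposing actions (a−1, a+1, a+3, a+5):

- D_a = u(a+2,·) − u(a,·) is the gain from advancing from a to a+2.
- v_a(λ) = (1−λ)u(·,a) + λu(·,a+2) lists the opponents' payoffs when a share λ has advanced.
- φ_a is zero at a±1. At b = a±3 it equals −3 if b ≡ 0, 1 and −2 if b ≡ 2, 3 (mod 4).

| a mod 4 | D_a | φ_a | φ_{a+2} | v_a(λ) | ties in v_a(λ), 0<λ<1 |
|---|---|---|---|---|---|
| 0 | (−4,0,6,3) | (0,0,−2,−3) | (−2,0,0,−3) | (−2λ, 0, 6λ−6, 5λ−9) | 3/4 |
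| 1 | (−6,0,9,2) | (0,0,−3,−2) | (−3,0,0,−2) | (−6λ, 0, 6λ−6, −3−λ) | 3/7, 1/2, 3/5 |
| 2 | (−6,0,3,−2) | (0,0,−3,−2) | (−3,0,0,−2) | (−9λ, 0, 4λ−4, −2−4λ) | 1/4, 4/13, 2/5 |
| 3 | (−4,0,2,−3) | (0,0,−2,−3) | (−2,0,0,−3) | (−3λ, 0, 4λ−4, −6) | 4/7 |

*Table II: All vectors are listed in the order (a−1, a+1, a+3, a+5).*

The first property is the identity

D_a = 2φ_{a+2} − κ_a φ_a, where κ_a = 3 for a ≡ 0, 1 and κ_a = 1 for a ≡ 2, 3 (mod 4).  (3)

The second concerns rankings.

**(Same rankings)** As λ runs through (0,1), the vectors v_a(λ) and (1−λ)φ_a + λφ_{a+2} pass through the same sequence of rankings, with one tie at a time.

Indeed, a+1 is always strictly first. For a ≡ 0, 3 the action a+5 is always last, and a+3 overtakes a−1. For a ≡ 1, 2, first a+3 overtakes a+5, then a+3 overtakes a−1, and finally a+5 overtakes a−1.

## 4. One Observation

**THEOREM 2:**
For every sufficiently small ρ > 0 there is a nonempty open set of 4×4 games, each of which has a closed set of states Z with nonempty interior and the following properties.

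i) In every state of Z some action has a share of at least 1−ρ. In every Nash equilibrium all shares are below 5/6.

ii) Every better reply step of size at most ρ/5 that starts in Z ends in Z.

iii) If each type uses an improving rule with one observation under any symmetric sampling procedure, then a round that starts in Z ends in Z.

The set Z is defined by linear inequalities that limit the share of agents left behind. Which inequality applies to one type depends on how far the other type has advanced. Consecutive inequalities differ by a positive multiple of the gain from advancing. So whenever a type is willing to advance, the next inequality holds, and whenever it is willing to retreat, the previous one holds. Identity (3) makes the inequalities close up around the cycle.

**PROOF:**
Fix ρ ≤ 1/10, small compared with the gaps between 0, 1 and the tie points in each row of table II. Consider the games in a small open neighborhood of table I that satisfy

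u(b+1,b) > u(b−1,b) for all b.  (4)

We write o(1) for quantities that vanish, uniformly in the state, as the neighborhood shrinks. From now on D_a refers to the perturbed game. For a vector ψ indexed by the actions of one type, put ψ·x = Σ_b ψ(b)x_b. In particular D_a·x = π_{a+2} − π_a.

*Step 1: the inequalities.* Let H_a be the three-dimensional space of vectors ψ with ψ(a−1) = ψ(a+1). Define a linear map Θ_a from H_a to H_{a+2} by adding to ψ the unique multiple of D_a that puts it in H_{a+2}. This map fixes constant vectors.

In the game of table I, (3) shows that Θ_a φ_a = (2/κ_a)φ_{a+2}. Modulo constants, use the coordinates ψ(a+3) − ψ(a+1) and ψ(a+5) − ψ(a+1) on H_a. In these coordinates Θ_a has determinant D_a(a−1)/D_a(a+3) = −2/κ_a. So the composition Θ_{a+6}Θ_{a+4}Θ_{a+2}Θ_a has the eigenvector φ_a with eigenvalue 16/9, and its other two eigenvalues equal 1.

A simple eigenvalue and its eigenvector persist under perturbation. Hence the perturbed game has vectors ψ_a ∈ H_a with

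ψ_{a+2} = ψ_a + μ_a D_a and ψ_{a+8} = Λψ_a, where μ_a > 0 and Λ > 1.  (5)

Here Λ may depend on the parity of a, and a positive multiple of ψ_a equals φ_a + o(1). Let h_a = ψ_a(a±1). By (4) and (5), h_{a+2} > h_a. Since h_{a+8} = Λh_a, it follows that h_a > 0.

We call ψ_a a *vertex test*. On the segment from ψ_a to ψ_{a+2} there are one or three points at which two of the actions a−1, a+3, a+5 tie. We call these *edge tests*. By the same rankings property, they correspond in order to the tie points of v_a and rank the actions as v_a does there. Up to positive factors, the tests for each parity of a form a cycle.

Every test has largest entry o(1), while its smaller entries are negative and bounded away from zero. Therefore:

- if ψ_a·x ≥ 0, then x_{a−1} + x_{a+1} ≥ 1 − o(1);
- if ψ·x ≥ 0 for an edge test ψ between ψ_a and ψ_{a+2}, then x_{a+1} ≥ 1 − o(1).

*Step 2: the set Z.* We give each test a *zone*, which restricts the shares of the type that owns a. The zone of ψ_a is {x_a ≥ 1−ρ}.

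For the edge tests, cover [ρ/2, 1−ρ/2] by consecutive closed intervals. Each interval contains exactly one tie point of v_a, and neighboring intervals overlap in length ρ/2. The edge test with interval [λ₋, λ₊] gets the zone {x_{a+2} ≥ λ₋, x_a ≥ 1−λ₊}.

Let Z be the set of states in which each type lies in some zone whose test satisfies ψ·x ≥ 0. This set is closed. Since h_a > 0, it contains a neighborhood in X of each pure state (a, a+1).

We need two facts about a state x ∈ Z.

(A) If ψ·x ≥ 0 for an edge test ψ between ψ_a and ψ_{a+2}, then x_{a+1} ≥ 1 − o(1) and x_a + x_{a+2} ≥ 1 − o(1).

The first inequality was noted in step 1. It leaves the zone of ψ_{a+1} as the only zone containing the opposing type. Hence ψ_{a+1}·x ≥ 0, which gives the second.

(B) Suppose a type lies in the zone of a test ψ and ψ·x ≥ 0. Then every better reply step from x to x′ gives ψ·x′ ≥ 0.

It suffices to show that π_j ≥ π_i implies ψ(j) ≥ ψ(i) for the opposing actions. In the zone of ψ_a, both π and ψ_a put a±1 above the other two actions and rank those two in the same strict order. In an edge zone, (A) shows that the payoffs are within o(1) of v_a(λ) for some λ in the interval of the zone. So π and ψ rank all pairs in the same strict order, except for the pair on which ψ ties.

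*Step 3: proof of ii).* Let x ∈ Z and let x′ result from a better reply step of size at most ρ/5. Take either type, and a zone that contains it at x and whose test satisfies ψ·x ≥ 0. If the type is still in this zone at x′, we apply (B). Suppose it has left.

The share of an action can fall only if another action is at least as good.

- In an edge zone, (A) shows that a and a+2 are strictly the two best actions. So the type leaves either because x_a falls, with D_a·x ≥ 0, or because x_{a+2} falls, with D_a·x ≤ 0.
- In the zone of ψ_a, the opponents are concentrated on a±1, so a is strictly better than a+4. So the type leaves either with D_a·x ≥ 0 or with D_{a−2}·x ≤ 0.

Consider the first alternative in either case. The next test ψ⁺ equals ψ plus a positive multiple of D_a. Hence ψ⁺·x ≥ 0. At least one of ψ and ψ⁺ is an edge test, so x_a + x_{a+2} ≥ 1 − o(1) by (A).

Put λ₊ = ρ in the case of a vertex zone. Then x_a ≥ 1−λ₊ > x′_a in both cases. The bound on the step gives

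x′_a ≥ 1 − λ₊ − ρ/5 and min{x_{a+2}, x′_{a+2}} ≥ λ₊ − 2ρ/5 − o(1) ≥ λ₊ − ρ/2.

So the type lies in the zone of ψ⁺ at both x and x′. By (B), ψ⁺·x′ ≥ 0.

In the second alternative, the previous test is obtained from ψ by subtracting a positive multiple of D_a or of D_{a−2}, respectively. It is therefore nonnegative at x, and the same argument applies with the direction reversed. This holds for both types, so x′ ∈ Z.

*Step 4: proof of iii).* We bound the flows (1) at a state x ∈ Z.

Suppose a type is in an edge zone whose test holds. By (A), all shares other than x_a, x_{a+1}, x_{a+2} are o(1), and π_{a+2} − π_a = o(1). So all flows are o(1).

Otherwise both types are in vertex zones whose tests hold. The tests force these zones to be adjacent, say at a and a+1. Then x_{a−1} and x_{a+2} are at most ρ, and the four remaining shares are o(1). Measured in units of the payoff range, |π_{a+2} − π_a| and |π_{a+1} − π_{a−1}| are at most ρ + o(1).

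In either case the step has size at most ρ² + o(1) ≤ ρ/5, and ii) applies.

*Step 5: proof of i).* The claim about Z follows from the definition of the vertex zones and from (A).

Suppose a Nash equilibrium has x_a ≥ 5/6. The actions a±1 earn at least −9/6 − o(1), and the actions a±3 earn at most −10/6 + o(1). So the opponents use only a±1. Against both of these, a is strictly better than a−2 and a+4, by table I and (4). So the owners of a use only a and a+2.

Against both of those, a+1 is strictly better than a−1. So all opponents play a+1. By (4), a is then not a best reply, a contradiction. □

Parts ii) and iii) concern a single step. They therefore apply to every sequence of steps, however it is chosen. Part ii) covers multiplicative weights, projected gradient ascent, pairwise comparison and best replies with inertia, with any sufficiently small step sizes. It also covers populations of any size N ≥ 5/ρ in which one agent at a time, in any order, switches to a better reply.

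## 5. Two Observations

In this section and the next, n ≥ 2 is arbitrary and every type has at least three actions.

Let g be the vector of *payoff differences* of a game. For each type and each profile of opposing actions, it lists the payoff of every other action minus the payoff of the type's first action. These vectors form a compact convex set G with nonempty interior. The vector fields f and V_ijl depend on the game only through g, and so do the Nash equilibria. Put K = G × X.

A *vector field* assigns a vector in E to each pair (g,x), so it moves the state and leaves the game fixed. We write Wh for the derivative of a function h along W, [W,W′] = WW′ − W′W for the Lie bracket, and e^{τW} for the flow of W. Let L₂ be the real Lie algebra generated by all the V_ijl. Let L₃ be the one generated by all the x_m V_ijl, where m is of the same type as i, j, l. Summing over m shows that L₂ ⊂ L₃.

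**LEMMA 3:**
Let d ∈ {2,3}, W ∈ L_d and T, δ > 0. There are finitely many rounds of strictly improving rules with d observations, and times 0 = τ₀ ≤ … ≤ τ_J = T, with the following property. For every (g,x) ∈ K, the state after j rounds is within δ of e^{τ_j W}(x). Moreover, the map on states defined by each round has an invertible derivative.

**PROOF:**
Every element of L_d is polynomial, and its i-th component is divisible by x_i. So its flow preserves X in both directions.

We first ignore strictness. For a generator, let the type concerned use the corresponding rule with a small rate θ, while the other types keep their actions. By lemma 1 this is Euler's method, which converges uniformly on K.

The set of generators is closed under change of sign, and a positive multiple only rescales time. For sums and brackets we use the standard formulas, with h = T/r and r → ∞:

(e^{hW} e^{hW′})^r → e^{T(W+W′)},

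(e^{−√h W′} e^{−√h W} e^{√h W′} e^{√h W})^r → e^{T[W,W′]}.

The convergence is uniform on K and extends to all partial compositions. Induction on the number of sums and brackets in W gives the approximation, with rates θ as small as we wish.

Finally, mix every rule with proportional imitation with a small positive probability. By uniform continuity the approximation survives, and by lemma 1 the rules become strictly improving. The derivative of each round's map is close to the identity. □

Let B be the set of pairs (g,x), with x interior, at which the rotation fields and their brackets of length at most three do not span E. Let B_g be its section at g.

**LEMMA 4:**
For almost every g, the set B_g is a relatively closed semialgebraic set of codimension at least two in the interior of X.

**PROOF:**
The set B is semialgebraic and relatively closed. By the formula for the dimension of fibers of a semialgebraic set, it suffices to show that for each interior x the section {g : (g,x) ∈ B} has codimension at least two.

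Choose two types and three actions of each, and hold all other shares fixed. Each of the two types then moves in a plane. Outside a set of games of codimension two, neither triple has three equal payoffs at x.

Take affine coordinates (s,w) and (s′,w′) on the two planes, centered at x, in which the forms Σπ_i dx_i equal dw and dw′ at x. The first form is then

(as′ + bw′) ds + (1 + cs′ + ew′) dw.

The second is the same with primed and unprimed symbols exchanged. Given the payoff differences at x, the eight coefficients a, …, e′ vary freely with g.

Put r = (as′+bw′)/(1+cs′+ew′) and define r′ symmetrically. Up to nonvanishing factors, which do not affect the span of the brackets, the two rotation fields are

U = ∂_s − r∂_w and U′ = ∂_{s′} − r′∂_{w′}.

Since Ur = U′r′ = 0, we obtain

Y := [U,U′] = (U′r)∂_w − (Ur′)∂_{w′},

[U′,Y] = (U′U′r)∂_w + 2(Yr′)∂_{w′}.

At x these equal a∂_w − a′∂_{w′} and −2ac∂_w + 2ab′∂_{w′}. Together with U and U′ they span both planes unless a(ab′ − a′c) = 0. By symmetry, Y and [U,Y] do so unless a′(a′b − ac′) = 0. These two polynomials have no common factor, so they vanish together only in codimension two.

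Outside these exceptional sets, taken over all pairs of types, each type has a direction in the span along which Σπ_i dx_i ≠ 0. It also has two actions with π_i ≠ π_j. The |S_k| − 2 fields V_ijl, l ≠ i, j, are then independent, so they span the hyperplane Σπ_i dx_i = 0 of that type. Hence the span is all of E. □

**THEOREM 5:**
Let n ≥ 2 and let every type have at least three actions. For almost every game, almost every initial state and every x* ∈ X, there is a sequence of strictly improving rules with two observations under which the state converges to x*.

**PROOF:**
Take g as in lemma 4 and an interior initial state outside B_g. For r ≥ 0, let O_r be the set of interior states outside B_g at distance less than 2^{1−r} from x*. It is open and nonempty. It is connected because a closed semialgebraic set of codimension at least two does not disconnect a convex open set. The initial state lies in O₀.

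The Chow–Rashevskii theorem states that if smooth vector fields and their brackets span the tangent space at every point of a connected manifold, then any two points are joined by finitely many arcs of their flows (see Agrachev and Sachkov [2004], chapter 5). So any point of O_r can be joined, within O_r, to a point of O_{r+1}.

By lemma 3 we can follow these arcs closely enough to stay in O_r and end in O_{r+1}. Doing this for r = 0, 1, 2, … proves the theorem. □

## 6. Three Observations

The sequence in theorem 5 depends on the game. To remove this dependence, one and the same sequence must move the state in different prescribed directions in different games. The next lemma makes this possible.

**LEMMA 6:**
There is a nonzero polynomial q in (g,x) such that every continuous vector field on K that vanishes near {q = 0} is a uniform limit of elements of L₃.

We look for functions by which a rotation field can be multiplied without leaving L₃. The third observation supplies the shares of the agent's own type. Brackets between types pass such multipliers from one type to another. Repeated differentiation then produces every payoff difference in the game.

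**PROOF:**
We work with polynomials on the affine space Ω spanned by K. The letters V and V′ denote rotation fields.

Say that V *reads* a set A of rational functions if there are a nonzero polynomial p and an algebra R of polynomials, containing the constants, such that:

- hpV ∈ L₃ for all h ∈ R, and
- every element of A is a quotient of two elements of R.

If V reads A, it also reads all rational expressions in the elements of A.

*Step 1: V reads x_m and Vx_m for all actions m of its type.* Let M be the vector space of polynomials h with hV ∈ L₃. Since [hV, h′V] = {h,h′}V, where {h,h′} = hVh′ − h′Vh, the space M is closed under this operation. It contains 1 and x_m, and hence {1,x_m} = Vx_m.

Let Wr denote the Wronskian with respect to the derivation V. Summing over the permutations τ of {1,2,3}, we have

Σ_τ sgn(τ) {h_{τ1}, {h_{τ2}, {h_{τ3}, h}}} = −2 Wr(h₁,h₂,h₃) h.  (6)

To verify (6), note that every term on the left contains three derivatives in total. By antisymmetry, a term survives only if h₁, h₂, h₃ are differentiated different numbers of times. These numbers must be 0, 1 and 2. So the left side is a constant times Wr(h₁,h₂,h₃)h. Taking the functions 1, s, s² and h = 1, with the derivation d/ds, gives the constant −2.

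Let R be the algebra of polynomials r with rM ⊂ M. It is contained in M because 1 ∈ M. By (6), it contains the Wronskian of any three elements of M.

Write V = V_ijl and put w = Wr(1, x_i, Vx_i) ∈ R. Consider an interior orbit of V on which π_i, π_j, π_l are distinct. These payoffs are constant along the orbit, so the orbit is a line segment. On it Vx_i = C(x_i) for a polynomial C of degree three, and direct calculation gives w = C³C″. This is not constant, so Vw is not the zero polynomial.

For every h ∈ M, the algebra R contains

Wr(h, wh, w²h) = 2h³(Vw)³.

Use this for 1, h+1, h−1 and h. Since (h+1)³ + (h−1)³ − 2h³ = 6h, both (Vw)³ and h(Vw)³ lie in R. So V reads M.

*Step 2: if V reads a set A containing the functions of step 1, and V′ reads A′, then V reads A ∪ A′.* Let (p,R) and (p′,R′) be the corresponding data. Put U = pV and U′ = p′V′.

The field V does not annihilate all of A. Neither does V′. If V′ is of the same type as V, it moves one of the shares. If it is of another type, then V′(Vx_i) = x_i x_j x_l V′(π_j − π_l) is a nonzero polynomial. So neither field annihilates R. A vector space is not the union of two proper subspaces, so there is a ∈ R with Ua ≠ 0 and U′a ≠ 0.

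For h ∈ R and h′ ∈ R′ we claim that

[hU, [a²U, h′U′]] − 2[ahU, [aU, h′U′]] + [a²hU, [U, h′U′]] = −4hh′(Ua)(U′a)U.  (7)

Put Y = [U, h′U′] and c = h′U′a. The three inner brackets are a²Y − 2acU, aY − cU and Y. By the product rule the terms involving Y cancel. What remains is −2[hU, acU] + 2[ahU, cU] = −4hc(Ua)U, which proves (7).

The left side of (7) lies in L₃. So we may use the algebra spanned by the products hh′, together with the polynomial (Ua)(U′a)p.

*Step 3: if V reads a set A containing the functions of step 1, then it reads A together with all Va, a ∈ A.* Again put U = pV. For a ∈ R and any polynomial h,

[hU, aU] − [ahU, U] = 2h(Ua)U.

By induction on j, L₃ therefore contains r(Ua₁)⋯(Ua_j)U for all r, a₁, …, a_j ∈ R. So R may be replaced by the algebra generated by R and UR. By the quotient rule, V then also reads Ua for every a ∈ A. Finally, Va = (Ua)(Vx_i)/(Ux_i).

*Step 4: every V reads all coordinates of (g,x).* Let A_r consist of the functions obtained by applying at most r rotation fields in succession to a share. Steps 1 and 2 show that every V reads A₁. Steps 3 and 2 then show inductively that every V reads A_r.

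Let Q be the set of rational expressions in the elements of all the A_r. It contains the shares, and by (2) it contains the differences π_j − π_l within each type. It is closed under the rotation fields and hence under their brackets.

By lemma 4, some brackets W₁, …, W_ν (single fields included) form a basis of E outside the zeros of a nonzero polynomial q₀. Their components W_j x_i lie in Q. By Cramer's rule, each partial derivative in the state variables is a combination of the W_j with coefficients in Q. So Q is closed under these partial derivatives.

By Taylor's formula, Q contains the values of π_j − π_l at the pure profiles. These are the coordinates of g. Only finitely many elements of the A_r are needed to express them, which proves the claim.

*Step 5: approximation.* Let L* be the closure of L₃ under uniform convergence, with all derivatives, on compact subsets of Ω. It is a Lie algebra.

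For each V take the data (p_V, R_V) from step 4. Using a common denominator, we find a nonzero q_V ∈ R_V whose product with every coordinate of Ω lies in R_V. Let q be the product of q₀ and all the p_V q_V.

Let χ be a smooth function with compact support in {q ≠ 0}. Choose a smooth function ζ of one variable that vanishes near 0 and equals 1 on q_V(supp χ). Then Φ(y,z) = ζ(y)(χ/p_V)(z/y) is smooth, and

χ(ω)/p_V(ω) = Φ(q_V(ω), q_V(ω)ω) for all ω ∈ Ω.

Approximating Φ by polynomials shows that χV ∈ L*.

If χW ∈ L* for all such χ, then the same is true of [V,W], because χ[V,W] = [V,χW] − (Vχ)W. So it is true of W₁, …, W_ν. Hence L* contains every smooth vector field with compact support in {q ≠ 0}. These approximate the continuous vector fields of the lemma uniformly on K. □

We now come to the main positive result.

**THEOREM 7:**
Fix n ≥ 2 types with at least three actions each, and a measurable function s from G to X. There is one sequence of strictly improving rules with three observations, specifying a rule for each type and round, such that for almost every game and almost every initial state, the state converges to s(g).

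The proof first shows that the surface {q = 0} is no barrier. It then proceeds in stages. Each stage moves the state almost straight toward the target, except for a small set of games and states.

**PROOF:**
*Step 1.* Let L̄ be the uniform closure of L₃ among the continuous vector fields on K. Call a point of K *steerable* if it has a neighborhood O in K such that every continuous vector field supported in O lies in L̄. The steerable points form an open set, which contains {q ≠ 0} by lemma 6.

We claim that this set is invariant under the flow γ_τ of any rotation field V. For W ∈ L₃ consider the pullback

γ_τ*W = (Dγ_τ)^{−1} W∘γ_τ.

It is jointly analytic in τ and (g,x). Its derivatives at τ = 0 are the iterated brackets [V,[V,…,[V,W]]], which lie in L₃. Let ℓ be a continuous linear functional that vanishes on L₃. Since K is compact, ℓ(γ_τ*W) is a real analytic function of τ. Its Taylor series at 0 vanishes, so it vanishes identically. By the Hahn–Banach theorem, γ_τ*W ∈ L̄.

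Pullback is continuous in the uniform norm, so it maps L̄ onto itself. It also maps the vector fields supported in O onto those supported in γ_τ^{−1}(O). This proves the claim.

For almost every g, the conclusion of lemma 4 holds and q(g,·) is not identically zero. For such g, some interior state outside B_g is steerable. As in the proof of theorem 5, it is joined by rotation flows to every other such state. So (g,x) is steerable for every interior x outside B_g.

By a partition of unity, L̄ contains every continuous vector field whose support consists of steerable points.

*Step 2.* Draw the game and the initial state uniformly. We construct stages r = 1, 2, …, each consisting of finitely many rounds. Put δ = 2^{−r} and let μ be the distribution of (g,x) at the start of stage r. By the last part of lemma 3, μ is absolutely continuous.

By Lusin's theorem and the convexity of X, there is a continuous map s̃ from G to X that equals s with probability at least 1−δ. For an interior state v, put s_v = (1−δ)s̃ + δv.

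Take g as in step 1 and an interior x outside B_g. The rays from x that meet B_g form a set of codimension at least one. So for almost every v, the segment from x to s_v(g) avoids B_g. By Fubini's theorem we can fix v such that, for μ-almost every (g,x), this segment consists of steerable points.

Choose a compact set C of such pairs with μ(C) ≥ 1−δ. The union of their segments is a compact set of steerable points. Take a smooth function χ with values in [0,1] that equals 1 on this union and whose support in K consists of steerable points. By step 1,

W(g,x) = χ(g,x)(s_v(g) − x)

belongs to L̄. Starting from a point of C, its flow is s_v(g) + e^{−τ}(x − s_v(g)).

Put T = log(1/δ). The field W is Lipschitz in x, uniformly in g. By Gronwall's inequality, some element of L₃ has a flow that stays within δ/2 of the flow of W up to time T. Let stage r consist of the rounds that follow this element to within δ/2, as given by lemma 3.

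Outside an event of probability at most 2δ we have (g,x) ∈ C and s̃(g) = s(g). In that case:

- throughout the stage, the distance to s(g) exceeds its value at the start of the stage by at most 2δ;
- at the end of the stage, the distance to s(g) is at most 3δ.

By the Borel–Cantelli lemma, almost surely both statements hold in all but finitely many stages. The state then converges to s(g). □

**COROLLARY 8:**
Fix n ≥ 2 types with at least three actions each. There is one sequence of strictly improving rules with three observations under which the state converges to a Nash equilibrium for almost every game and almost every initial state.

**PROOF:**
The lexicographically smallest Nash equilibrium is a semialgebraic, hence measurable, function of g. Apply theorem 7. □

Convergence in theorem 7 does not require the total effect of proportional imitation to be finite. In step 2 we may instead approximate χ(s_v − x − f) by an element W′ of L₃. We then follow W′ + f, inserting rounds of proportional imitation at a small rate as in the formula for sums in lemma 3. These rates add up to T in each stage, so their total is infinite.

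## 7. Discussion

We first comment on the assumptions and then on earlier work.

The sequence in theorem 7 requires a common calendar, and it depends on the numbers of players and actions and on the target. It may be extremely slow. Its significance is that it shows what the improving criterion does and does not imply. With one observation the criterion can exclude equilibrium. With three it places no restriction on the limit in almost any game, and the limit may even consist of strictly dominated actions.

Some exceptions are unavoidable in theorems 5 and 7. If payoffs do not depend on the opponents, the average payoff can never fall. If a type has only two actions, the share of a strictly dominant one can never fall. We do not know whether two observations suffice in theorem 7.

Our results on imitation concern infinite populations. In a finite population, sampling noise may eventually carry the state out of Z or away from the target. Part iii) of theorem 2 also requires agents of a type to use the same rule in a given round. Masuda [2008] shows that differences in imitation rates can stabilize cyclic games.

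The improving criterion and its characterization are due to Schlag [1994, 1998]. Schlag [1999] studies two observations in multi-armed bandits. Hofbauer and Schlag [2000] show that larger samples can keep play close to equilibrium in cyclic 2×2 games.

Examples of nonconvergence go back to Shapley [1964]. Hofbauer and Swinkels [1995] and Viossat [2008] treat broad classes of dynamics that depend continuously on payoffs, and they choose the game after the dynamics. Hart and Mas-Colell [2003] assume that the dynamics are smooth, stationary and uncoupled. Milionis et al. [2023] allow coupled dynamics, but require a continuous stationary system and use a degenerate game for their result on exact equilibria. Theorem 2 is restricted to better replies. Within that class it fixes the games first and needs none of these assumptions. Yongacoglu et al. [2024] show that a path to equilibrium always exists if players who are not optimizing may change their strategies arbitrarily. By theorem 2, small better reply steps do not suffice.

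On the positive side, Foster and Young [2006] and Germano and Lugosi [2007] approach equilibrium using memory and random search, without requiring improvement. Leslie and Collins [2003] obtain convergence in several classes of games by giving players different time scales. Toonsi and Shamma [2025] stabilize mixed equilibria locally, with auxiliary states designed for the game. Corollary 8 is global, uses one sequence for almost all games of a given size, and needs neither memory nor any change that lowers expected payoffs against current play.

The methods of sections 5 and 6 draw on control theory and algebra. Lemma 3 is a standard approximation. Steering a family of systems with one control is known as ensemble control; see Agrachev, Baryshnikov and Sarychev [2016]. Dürr et al. [2013] use Lie brackets to analyze extremum seeking by several agents. Recovering multiplication from brackets through Wronskians, as in (6), goes back to Razmyslov [1994]. Identities similar to those in steps 2 and 3 of lemma 6 appear in Kaliman and Kutzschebauch [2008]. What we add is that the finitely many vector fields produced by improving rules with three observations generate enough to control almost all games at once.

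## References

Agrachev, A., Baryshnikov, Y., Sarychev, A. (2016). "Ensemble Controllability by Lie Algebraic Methods," ESAIM Control Optim. Calc. Var. 22, 921-938.

Agrachev, A., Sachkov, Y. (2004). Control Theory from the Geometric Viewpoint, Springer.

Dürr, H.-B., Stanković, M., Ebenbauer, C., Johansson, K. H. (2013). "Lie Bracket Approximation of Extremum Seeking Systems," Automatica 49, 1538-1552.

Foster, D., Young, H. P. (2006). "Regret Testing: Learning to Play Nash Equilibrium Without Knowing You Have an Opponent," Theoretical Econ. 1, 341-367.

Germano, F., Lugosi, G. (2007). "Global Nash Convergence of Foster and Young's Regret Testing," Games Econ. Beh. 60, 135-154.

Hart, S., Mas-Colell, A. (2003). "Uncoupled Dynamics Do Not Lead to Nash Equilibrium," Amer. Econ. Rev. 93, 1830-1836.

Hofbauer, J., Schlag, K. H. (2000). "Sophisticated Imitation in Cyclic Games," J. Evolutionary Econ. 10, 523-543.

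Hofbauer, J., Swinkels, J. (1995). "A Universal Shapley Example," mimeo.

Kaliman, S., Kutzschebauch, F. (2008). "Criteria for the Density Property of Complex Manifolds," Invent. Math. 172, 71-87.

Leslie, D. S., Collins, E. J. (2003). "Convergent Multiple-Timescales Reinforcement Learning Algorithms in Normal Form Games," Ann. Applied Prob. 13, 1231-1251.

Masuda, N. (2008). "Oscillatory Dynamics in Evolutionary Games Are Suppressed by Heterogeneous Adaptation Rates of Players," arXiv:0803.1023.

Milionis, J., Papadimitriou, C., Piliouras, G., Spendlove, K. (2023). "An Impossibility Theorem in Game Dynamics," Proc. Natl. Acad. Sci. 120.

Razmyslov, Yu. P. (1994). Identities of Algebras and Their Representations, American Mathematical Society.

Schlag, K. H. (1994). "Why Imitate, and if so, How?," discussion paper, University of Bonn.

Schlag, K. H. (1998). "Why Imitate, and If So, How? A Boundedly Rational Approach to Multi-Armed Bandits," J. Econ. Theory 78, 130-156.

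Schlag, K. H. (1999). "Which One Should I Imitate?," J. Math. Econ. 31, 493-522.

Shapley, L. S. (1964). "Some Topics in Two-Person Games," in Advances in Game Theory, Princeton University Press, 1-28.

Toonsi, S. A., Shamma, J. S. (2025). "Higher-Order Uncoupled Learning Dynamics and Nash Equilibrium," arXiv:2506.10874.

Viossat, Y. (2008). "Evolutionary Dynamics May Eliminate All Strategies Used in Correlated Equilibrium," Math. Soc. Sci. 56, 27-43.

Yongacoglu, B., Arslan, G., Pavel, L., Yüksel, S. (2024). "Paths to Equilibrium in Games," Advances in Neural Information Processing Systems 37.
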